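# SELECTING AMONG ALL NEURON-PRUNED NETWORKS WITH A WIDTH-INDEPENDENT SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many examples are needed to choose the best neuron-pruned version of a deep network. A network of width $N$ and depth $L$ has $M=2^{NL}$ such versions, so guarantees of order $\epsilon^{-2}\log M$ grow linearly with the width. We prove that this growth disappears when the weights stay within bounded Frobenius distance of a Gaussian initialization. For every Lipschitz activation, a sample of size polynomial in $1/\epsilon$ and independent of $N$ and $M$ suffices. This holds even if every candidate is pruned and fine-tuned on that same sample. For smooth activations and updates of bounded rank, we obtain the optimal order $\epsilon^{-2}$ up to logarithms of $1/\epsilon$. In contrast, $\Omega(N)$ examples are necessary if single weights may be pruned, or if the initialization is only assumed to have bounded spectral norm.

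## 1 INTRODUCTION

Removing whole neurons makes a network cheaper to run on ordinary hardware. It also creates a selection problem, because the possible choices of neurons must be compared on data. This leads to the question: *does a wider network need more data to be pruned well?*

The usual approach is a union bound over the candidates. The paper *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous) treats each candidate as a feature map with a linear head. It states that order $\epsilon^{-2}\log(dM)$ examples suffice for $M$ fixed candidates with $d$ features. For the pool of all neuron prunings, $\log M$ is proportional to the number of neurons. Existing norm-based bounds do not remove this dependence, since deleting half of a layer moves its weight matrix by order $\sqrt N$ in Frobenius norm.

We use the fact that all candidates descend from one random initialization. The candidates need not behave like typical random networks, because a search over $2^{NL}$ masks can reach events of probability $e^{-\Theta(N)}$. We therefore look for structure that survives such events. We show that, outside an event of probability $e^{-BN}$, the outputs of a wide network lie near a set whose log-size is polynomial in $B$ and independent of $N$.

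The contributions are as follows.

- We give a width-independent sample complexity for selection among all neuron prunings, with fine-tuning of all layers and any Lipschitz activation (Theorem 1). Without pruning, this answers for bias-free networks a question of Nagarajan & Kolter (2019): does bounded distance from a random initialization give width-independent generalization?
- We obtain the rate $\tilde O(\epsilon^{-2})$ for smooth activations and low-rank updates (Theorem 2).
- We show that both the random initialization and the restriction to whole neurons are needed (Theorem 3).

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The map $\mathrm{clip}_\tau$ is the projection onto $[-\tau,\tau]$. The letter $C$ denotes absolute constants.

### 2.2 PROBLEM SETUP

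**Pruned networks.** Inputs lie in the unit ball of $\mathbb R^N$, with shorter inputs padded by zeros. The sample $(x_i,y_i)_{i\in[n]}$ is i.i.d. from an arbitrary distribution $\mathcal P$. Fix initial weights $G_1,\dots,G_L\in\mathbb R^{N\times N}$, coordinatewise activations $\sigma_1,\dots,\sigma_L$ and a radius $R\ge1$. Put
$$\Lambda=R+3,\qquad S=\Lambda^L .$$

**Definition 1** (Candidate). *A candidate $m=(D_l,\Delta_l)_{l\in[L]}$ consists of diagonal $0/1$ masks $D_l$ and updates with $\|\Delta_l\|_F\le R$. Its feature map is $\phi_m=h_L$, where*
$$h_0(x)=x,\qquad h_l(x)=D_l\,\sigma_l\big((G_l+\Delta_l)h_{l-1}(x)\big).$$

The update $\Delta_l$ includes all training, before and after pruning.

**Inter-model excess risk.** For a head $w$, let $\mu(m,w)=\mathbb E_{\mathcal P}\,\ell(\langle w,\phi_m(x)\rangle,y)$, and let $\hat\mu_n(m,w)$ be the corresponding sample average. A pool $\mathcal M$ is any closed set of candidates. Heads range over a closed subset $\mathcal W$ of the unit ball. The following criterion is taken from (Anonymous).

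**Definition 2** (Inter-model excess risk). $\mathcal E(m,w)=\mu(m,w)-\min_{m'\in\mathcal M,\,w'\in\mathcal W}\mu(m',w')$.

## 3 MAIN RESULTS

### 3.1 ALGORITHM

**Algorithm 1** (Selection with sample reuse)

1. Build a pool $\mathcal M$ by any procedure, which may use the initialization and the sample.
2. Return $(\hat m,\hat w)\in\arg\min_{\mathcal M\times\mathcal W}\hat\mu_n$.

The pool may contain every candidate that meets a neuron budget. Taking $\mathcal W$ to be the unit $L_1$ ball gives constrained Lasso heads.

### 3.2 SAMPLE COMPLEXITY

**Assumption 1** (Initialization). *The entries of $G_1,\dots,G_L$ are i.i.d. $\mathcal N(0,1/N)$ and independent of the sample.*

**Assumption 2** (Lipschitz continuity). *Each $\sigma_l$ is $1$-Lipschitz with $\sigma_l(0)=0$, and may depend on $N$. Each $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$.*

**Assumption 3** (Smoothness, for Theorem 2 only). *We have $\sigma_l(t)=N^{-1/2}\varrho_l(\sqrt N t)$, where $\varrho_l\in C^3$ and $|\varrho_l''|,|\varrho_l'''|\le\beta$.*

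**Discussion of Assumptions.** Updates of constant norm can change the features by a constant amount, so this is a feature-learning scaling, as in Yang & Hu (2021). The factor $\sqrt N$ in Assumption 3 brings pre-activations to unit scale. Other Lipschitz constants are absorbed by rescaling the layers. Thus Assumption 2 covers ReLU, and Assumption 3 covers tanh, GELU and SiLU. Outputs lie in $[-S,S]$ with high probability, so the logistic loss is also covered after rescaling.

**Theorem 1** (Lipschitz activations). *Suppose Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1)$ and*
$$n\ge S^{C}\epsilon^{-14}+72\,\epsilon^{-2}\log(4/\delta).$$
*With probability at least $1-\delta-2Le^{-N/2}$ over the initialization and the sample,*
$$|\hat\mu_n(m,w)-\mu(m,w)|\le\epsilon/2\quad\text{for all candidates }m\text{ and all }|w|\le1. \tag{1}$$
*In particular, Algorithm 1 satisfies $\mathcal E(\hat m,\hat w)\le\epsilon$ for every pool.*

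**Theorem 2** (Smooth activations). *Suppose Assumptions 1–3 hold, and restrict all updates to rank at most $r$. There is $K=K(L,R,r,\beta)$ such that the conclusion of Theorem 1 holds whenever*
$$n\ge K\epsilon^{-2}\log^{CL}(2/\epsilon)+72\,\epsilon^{-2}\log(4/\delta).$$

**Theorem 3** (Lower bounds). *Take $L=2$, ReLU activations, the full unit ball of heads, and $\ell(t,y)=(1-y\,\mathrm{clip}_1(t))/2$ for $y=\pm1$. Use no updates, and consider either of these pools:*

*(a) all neuron prunings, with $G_1$ replaced by the identity;*

*(b) all prunings of individual weights of the Gaussian network.*

*For large $N$ and $n\le N/30$, every selection rule has $\mathbb E\,\mathcal E\ge1/20$ under some distribution.*

**Discussion of Theorems 1–3.** Neither upper bound contains $N$ or $M$, even inside a logarithm. The exponent $2$ in Theorem 2 cannot be lowered: on a single input, choosing between heads $w$ and $-w$ amounts to testing the bias of a coin. The exponent $14$ in Theorem 1 does not depend on the depth, but we do not believe it is optimal. Theorem 3(a) shows that spectral norms and distance from initialization alone cannot yield Theorem 1.

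## 4 CONCLUSION

Near a Gaussian initialization, the statistical cost of neuron pruning stays bounded as the width grows, whereas that of weight pruning does not. The results concern fully connected networks without biases, and they do not make the search over masks computationally efficient. The constants grow at least exponentially with depth and are too large for numerical certificates. We have not determined whether $\tilde O(\epsilon^{-2})$ examples suffice in the full setting of Theorem 1.

## A RELATED WORK

**Neural network pruning.** Malach et al. (2020) compare the expressive power of weight and neuron pruning in random networks, treating neuron pruning for one hidden layer. El Cheairi, Gamarnik & Mazumder (2025) prove that wide networks have accurate compressed versions. These works concern the existence of a good subnetwork. Our question is how much data is needed to recognize one.

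**Norm-based generalization.** The bounds of Golowich, Rakhlin & Shamir (2018), Barron & Klusowski (2019) and Sellke (2023) use Frobenius or path norms of the weights. These norms grow polynomially in $N$ at a Gaussian initialization. Bartlett, Foster & Telgarsky (2017) allow reference matrices, but measure distance in a $(2,1)$-norm, which can grow with $N$ on a Frobenius ball.

The closest results use the Frobenius distance from initialization. Nagarajan & Kolter (2019) treat deep linear networks. Daniely & Granot (2024) and Lei & Xie (2026) study one hidden layer. Magen & Shamir (2023) show that this distance need not control the sample complexity of a linear layer followed by a general Lipschitz function. We know of no earlier width-independent bound for the class in Definition 1.

**Techniques.** We borrow layerwise covering from Bartlett et al. (2017), Gaussian conditioning from Bolthausen (2014), and Maurey's sampling argument. The split into a low-rank part and a part of small operator norm is in the spirit of Frieze & Kannan (1999).

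## B SAMPLE COMPLEXITY FOR LIPSCHITZ ACTIVATIONS

### B.1 PRELIMINARY

We use two standard facts.

**(F1)** Let $X$ be an $\eta$-Lipschitz function of i.i.d. $\mathcal N(0,1/N)$ variables. Then $\operatorname{Var}X\le\eta^2/N$ and $\mathbb P(X>\mathbb EX+\eta t)\le e^{-Nt^2/2}$ (Boucheron, Lugosi & Massart, 2013). Since $\mathbb E\|G_l\|_{\rm op}\le2$, the event $\Omega=\{\max_l\|G_l\|_{\rm op}\le3\}$ has probability at least $1-Le^{-N/2}$.

**(F2)** Fix the initialization, and let $\hat{\mathfrak R}$ be the empirical Rademacher complexity of the loss class. With probability at least $1-\delta$,
$$\sup|\hat\mu_n-\mu|\le2\hat{\mathfrak R}+3\sqrt{\log(4/\delta)/(2n)}.$$
If the outputs have an $\alpha$-cover of size $Q$ in empirical $L_2$, then $\hat{\mathfrak R}\le\alpha+\sqrt{2\log Q/n}$ (Mohri, Rostamizadeh & Talwalkar, 2018, Chapter 3).

Fix the sample. An *array* is a sequence $v=(v_i)_{i\in[n]}$ of vectors, and maps act on it term by term. Define
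$$\|v\|^2=\frac1n\sum_i|v_i|^2,\qquad \|v\|_{\rm op}=\max_{|u|=1}\|\langle u,v\rangle\|,\qquad \|v\|_{(q)}=\max_{\Pi}\|\Pi v\|,$$
where $\Pi$ ranges over orthogonal projections of rank $q$. The maximum is attained by the projection $\Pi$ onto the top $q$ principal directions. For this $\Pi$ and any matrix $A$,
$$\|Av\|\le\|A\|_F\|v\|_{\rm op},\qquad \sqrt q\,\|v-\Pi v\|_{\rm op}\le\|v\|_{(q)}\le\min\{\|v\|,\sqrt q\,\|v\|_{\rm op}\}. \tag{2}$$

**Lemma 1** (Finite pool). *Let $\gamma\in(0,1]$, let $r\ge1$ be an integer, and set $B=L(1+2r\log(1+8R/\gamma))$. There is a deterministic pool $\mathcal M_0$ with $|\mathcal M_0|\le e^{BN}$ and the following property. On $\Omega$, if all updates of $m$ have $(r+1)$-th singular value at most $\gamma$, then some $m_0\in\mathcal M_0$ satisfies $\sup_x|\phi_m(x)-\phi_{m_0}(x)|\le2\gamma LS$.*

For the rest of this appendix, set
$$\gamma=\frac{\epsilon}{100LS},\qquad r=\lceil R^2/\gamma^2\rceil,\qquad q=\lceil4B\rceil,\qquad k=\lceil36qS^4/\gamma^2\rceil .$$
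Every candidate then meets the condition of Lemma 1. The symbol $\lesssim$ hides a factor $(S\log(1/\gamma))^C$. Thus $B\lesssim\gamma^{-2}$ and $k\lesssim\gamma^{-4}$.

A *state* is an array $z_i=(c_i,s_i)\in\mathbb R^k\times[0,\infty)$. It will record $k$ coordinates of a feature vector and the length of the remainder.

A *transition* is specified by a mask $D$, a matrix $\Theta\in\mathbb R^{N\times k}$ with $\|\Theta\|_{\rm op}\le\Lambda$, and a matrix $U'\in\mathbb R^{N\times k}$ with orthonormal columns. Let $\sigma$ be the activation of the layer, $\zeta\sim\mathcal N(0,\mathrm{Id}/N)$ and $P=U'U'^\top$. Define
$$Y(c,s)=D\sigma(\Theta c+s\zeta),\qquad a(c,s)=\mathbb EY(c,s),$$
$$T=(T_1,T_2)=\Big(U'^\top a,\ (\mathbb E|Y-Pa|^2)^{1/2}\Big).$$
Expanding the square gives $|T(z_i)|^2=\mathbb E|Y(z_i)|^2\le\Lambda^2|z_i|^2$.

**Lemma 2** (Few transitions). *Fix a state $z$ with $\Lambda|z_i|\le S$ for all $i$. The set of arrays $T(z)$, over all transitions, contains a $\gamma$-cover of itself in $\|\cdot\|$ of log-size $\lesssim k^2/\gamma^3$.*

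Suppose $N\ge k^2$. Let the columns of $U_0$ be the top $k$ principal directions of the inputs. Let $\mathcal S_0$ contain the single state $(U_0^\top x_i,\ |x_i-U_0U_0^\top x_i|)_i$. Let $\mathcal S_{l+1}$ be the union, over $z\in\mathcal S_l$, of the covers from Lemma 2. These sets do not depend on the initialization. States in $\mathcal S_l$ satisfy $|z_i|\le\Lambda^l$, and
$$\log|\mathcal S_L|\lesssim\gamma^{-11}. \tag{3}$$

**Lemma 3** (Reduction to a state). *Let $N\ge k^2$, and fix a candidate $m$. On $\Omega$, outside an event of probability $3Le^{-qN/2}$, there are $(c,s)\in\mathcal S_L$ and $U\in\mathbb R^{N\times k}$ with orthonormal columns such that*
$$\|(\phi_m(x_i)-Uc_i)_i\|_{\rm op}\le4\gamma S.$$

The failure probability in Lemma 3 is small enough for a union bound over $\mathcal M_0$, while (3) is free of $N$. Sections B.2–B.4 prove the lemmas, and Section B.5 combines them.

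### B.2 PROOF OF LEMMA 1

A matrix of rank at most $r$ and Frobenius norm at most $R$ equals $A_1A_2^\top$, where $A_1,A_2\in\mathbb R^{N\times r}$ have operator norms at most $R$ and $1$. Cover these two balls at radii $\gamma/4$ and $\gamma/(4R)$, using at most $(1+8R/\gamma)^{Nr}$ points each. The products form a $\gamma/2$-cover in operator norm. Choosing one admissible matrix from each ball that contains one gives a $\gamma$-cover.

Let $\mathcal M_0$ combine these updates with all masks. Truncating its singular value decomposition shows that each update of $m$ is within $2\gamma$ of the cover. On $\Omega$ every layer is $\Lambda$-Lipschitz and $|h_l|\le\Lambda^l$. Replacing the updates one at a time therefore changes the features by at most $2\gamma L\Lambda^{L-1}$. $\square$

### B.3 PROOF OF LEMMA 2

Let $\theta_j$ and $u_j$ be the rows of $\Theta$ and $U'$. Put
$$\rho_j^2=|\theta_j|^2+N^{-1}+|u_j|^2,\qquad Z=\sum_j\rho_j^2\le2k\Lambda^2,\qquad p_j=\rho_j^2/Z .$$
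We sample $J=\lceil8k\Lambda^2S^2/\gamma^2\rceil$ neurons independently from $(p_j)$.

**Step 1: Sampling for $T_1$.** At each $z_i$ we have $T_1=\sum_ju_ja_j$. The sample average of $u_ja_j/p_j$ is unbiased, with mean squared error at most $Z|a|^2/J\le\gamma^2$. Averaging over $i$, some sample approximates $T_1(z)$ within $\gamma$.

**Step 2: Sampling for $T_2$.** Fix an array $c'$ with $|c'_i|\le S$. At a given $i$, set
$$t_j=\mathbb E(Y_j-\langle u_j,c'_i\rangle)^2\le4\rho_j^2S^2,\qquad t=\sum_jt_j .$$
The sample average $\hat t$ of $t_j/p_j$ vanishes if $t=0$. Otherwise
$$\mathbb E(\sqrt{\hat t}-\sqrt t)^2\le\frac{\operatorname{Var}\hat t}{t}\le\frac1J\max_j\frac{t_j}{p_j}\le\gamma^2 .$$
Hence some sample approximates the array $\sqrt t$ within $\gamma$. The triangle inequality also gives $|\sqrt t-T_2(z_i)|\le|c_i'-T_1(z_i)|$.

**Step 3: Counting.** Describe a sampled neuron $j$ by
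$$(\tilde\theta,\kappa,\tilde u)=p_j^{-1/2}(\theta_j,N^{-1/2},u_j),\qquad \tau(x)=p_j^{-1/2}D_{jj}\,\sigma(p_j^{1/2}x).$$
The vector lies in the ball of radius $\Lambda\sqrt{2k}$ in $\mathbb R^{2k+1}$. The function $\tau$ is $1$-Lipschitz and vanishes at $0$.

Put $V=\tau(\langle\tilde\theta,c_i\rangle+\kappa s_i\xi)$ with $\xi\sim\mathcal N(0,1)$. The estimate in Step 1 is the average of $\tilde u\,\mathbb EV$. The estimate in Step 2 is the square root of the average of $\mathbb E(V-\langle\tilde u,c_i'\rangle)^2$.

Let $\alpha=\gamma/(S^2\sqrt k)$, and round the vector to accuracy $\alpha$. Round $\tau$, among $1$-Lipschitz functions vanishing at $0$, to uniform accuracy $\alpha$ on $[-H,H]$. The argument of $\tau$ is Gaussian with mean and standard deviation at most $S\sqrt{2k}$ in absolute value. So some $H\lesssim\sqrt k$ makes the $L_2(\xi)$ error from outside this interval at most $\alpha$.

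Rounding changes $V$ by $O(S\alpha)$ in $L_2(\xi)$, and hence changes both estimates by $O(\gamma)$. The logarithm of the number of rounded neurons is $O(k\log(\Lambda k/\alpha)+H/\alpha)\lesssim k/\gamma$. Each family of estimates therefore has an $O(\gamma)$-cover of log-size $\lesssim Jk/\gamma\lesssim k^2/\gamma^3$.

Any cover can be moved inside the covered set by doubling its radius. First cover the arrays $T_1(z)$ in this way, so that each center $c'$ has $|c_i'|\le S$. Then apply Step 2 to each center. This gives an $O(\gamma)$-cover of the arrays $T(z)$. Move it inside the set and rescale the accuracy by an absolute constant. $\square$

### B.4 PROOF OF LEMMA 3

Set $\eta_0=S/\sqrt k$ and $\eta_{l+1}=2\eta_l+5\eta_0$. Then $\eta_L\le6\cdot2^L\eta_0$. The choice of $k$ and the inequality $q\ge R^2$ give
$$R\eta_l\le\sqrt q\,\eta_l\le\gamma\qquad(l\le L). \tag{4}$$

We inductively decompose the array $h=(h_l(x_i))_i$ as $h=Uc+b+e$. Here $U\in\mathbb R^{N\times k}$ has orthonormal columns, $z=(c,s)\in\mathcal S_l$, and
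$$U^\top b=0,\qquad\|b\|_{\rm op}\le\eta_l,\qquad \|e\|+\big\||b|-s\big\|\le3\gamma(\Lambda^l-1), \tag{5}$$
where $|b|=(|b_i|)_i$. All these objects depend only on $G_1,\dots,G_l$.

For $l=0$, use $U_0$ and $e=0$, so that (5) follows from (2). Now assume (5) at layer $l<L$. It implies $\|b\|\le2S$. Write $G,\Delta,D,\sigma$ for the data of the next layer and $h'$ for its output.

**Step 1: Conditioning.** Condition on the earlier layers and on $GU$. We may assume $\|GU\|_{\rm op}\le3$, since otherwise $\Omega$ fails. As $U^\top b=0$, the array $Gb$ has the same conditional law as $\tilde Gb$ for a fresh copy $\tilde G$ of $G$.

Let $\Theta=(G+\Delta)U$ and $\tilde h=D\sigma(\Theta c+Gb)$. On $\Omega$, (2) and (4) give
$$\|h'-\tilde h\|\le\Lambda\|e\|+\|\Delta b\|\le\Lambda\|e\|+\gamma. \tag{6}$$
Each $\tilde h_i$ has the conditional law of $Y(c_i,|b_i|)$.

Let $\bar a_i=a(c_i,s_i)$, and let $P=U'U'^\top$ project onto the top $k$ principal directions of $\bar a$. This specifies a transition $T$ that is determined by the conditioning. Since $\|\bar a\|\le S$, (2) gives $\|\bar a-P\bar a\|_{\rm op}\le\eta_0$. Define
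$$\omega_i=\tilde h_i-a(c_i,|b_i|),\qquad v_i=\omega_i+\bar a_i-P\bar a_i,\qquad t_i=(\mathbb E|v_i|^2)^{1/2}.$$

**Step 2: Three concentration bounds.** Consider
$$X_1=\|\omega\|_{(q)},\qquad X_2=\|P\omega\|,\qquad X_3=\big\||v|-t\big\| .$$
By (2), each is an $\eta_l$-Lipschitz function of $\tilde G$ in Frobenius norm. We bound their means.

For $X_1$, give $\mathbb R^n$ the inner product $n^{-1}\sum_if_if_i'$, and let $\omega^j\in\mathbb R^n$ collect the $j$-th coordinates of $\omega$. These vectors are independent and centered. Each is an $\eta_l$-Lipschitz function of one row of $\tilde G$, so (F1) bounds its covariance operator by $(\eta_l^2/N)\,\mathrm{Id}$.

Comparison with an independent copy gives $\mathbb E(\omega^j_i)^4\le12|b_i|^4/N^2$. Minkowski's inequality then gives $\mathbb E\|\omega^j\|^4\le12\|b\|^4/N^2$. Bounding the centered sum by its Hilbert–Schmidt norm,
$$\mathbb E\|\omega\|_{\rm op}^2=\mathbb E\Big\|\sum_j\omega^j\otimes\omega^j\Big\|_{\rm op}\le\eta_l^2+\Big(\sum_j\mathbb E\|\omega^j\|^4\Big)^{1/2}\le\eta_l^2+\sqrt{12/N}\,\|b\|^2 .$$
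Since $N\ge k^2$ and $\|b\|\le2S$, we obtain $\mathbb EX_1\le\sqrt q(\eta_l+4\eta_0)$.

For $X_2$, (F1) gives $\mathbb E\langle u,\omega_i\rangle^2\le|b_i|^2/N$ for each column $u$ of $U'$. Thus $\mathbb EX_2\le\|b\|\sqrt{k/N}\le2\eta_0$.

For $X_3$, we have $\mathbb E(|v_i|-t_i)^2\le2\operatorname{Var}|v_i|\le2|b_i|^2/N$. Thus $\mathbb EX_3\le2\eta_0$.

By (F1) and (4), outside an event of conditional probability $3e^{-qN/2}$,
$$X_1,X_2,X_3\le\sqrt q\,(2\eta_l+4\eta_0)\le\gamma. \tag{7}$$

**Step 3: The next decomposition.** Let $\Pi$ project onto the top $q$ principal directions of $\omega$. Set
$$b'=(\mathrm{Id}-P)(\bar a+\omega-\Pi\omega).$$
Then $U'^\top b'=0$. By (2) and (7),
$$\|b'\|_{\rm op}\le\eta_0+X_1/\sqrt q\le\eta_{l+1},\qquad \|v-b'\|=\|P\omega+(\mathrm{Id}-P)\Pi\omega\|\le2\gamma .$$
Removing $\Pi\omega$ is what keeps the operator norm from growing by a factor $\sqrt q$ at each layer.

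Choose $(c',s')\in\mathcal S_{l+1}$ within $\gamma$ of $T(z)$, and put $e'=h'-U'c'-b'$. Then
$$e'=(h'-\tilde h)+\big(a(c,|b|)-\bar a\big)+(P\bar a-U'c')+(v-b').$$
Using the same $\zeta$ in both terms gives $\mathbb E|Y(c_i,|b_i|)-Y(c_i,s_i)|^2\le(|b_i|-s_i)^2$. Hence both $|a(c_i,|b_i|)-\bar a_i|$ and $|t_i-T_2(z_i)|$ are at most $\big||b_i|-s_i\big|$. Together with (6) and (7), this yields
$$\|e'\|\le\Lambda\|e\|+\big\||b|-s\big\|+4\gamma,$$
$$\big\||b'|-s'\big\|\le\|b'-v\|+X_3+\|t-T_2(z)\|+\gamma\le\big\||b|-s\big\|+4\gamma .$$
As $\Lambda\ge4$, the sum is at most $3\gamma\Lambda(\Lambda^l-1)+8\gamma\le3\gamma(\Lambda^{l+1}-1)$. This proves (5) at layer $l+1$.

Take a union bound over the layers. At layer $L$ we have $\|b+e\|_{\rm op}\le\eta_L+3\gamma S\le4\gamma S$. $\square$

### B.5 MAIN PROOF OF THEOREM 1

Suppose first that $N\ge k^2$. Apply Lemma 3 to every member of $\mathcal M_0$. Since $B\ge5$, the total failure probability is at most $3Le^{BN-2BN}\le Le^{-N/2}$.

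Outside this event and on $\Omega$, every output array $(\langle w,\phi_m(x_i)\rangle)_i$ is within $6\gamma LS$ of some $\langle w',c\rangle$. Here $(c,s)\in\mathcal S_L$ and $w'$ is in the unit ball of $\mathbb R^k$. Round $w'$ to accuracy $\gamma$. By (3), the outputs have a $7\gamma LS$-cover of log-size $\lesssim\gamma^{-11}$.

If $N<k^2$, combine $\mathcal M_0$ with a $\gamma$-net of heads. On $\Omega$ this gives such a cover directly, of log-size at most $N(B+\log(3/\gamma))\lesssim\gamma^{-10}$.

These statements hold for each fixed sample. By (F2) and Fubini's theorem, with probability at least $1-\delta-2Le^{-N/2}$,
$$\sup|\hat\mu_n-\mu|\le0.14\,\epsilon+\sqrt{S^C\epsilon^{-12}/n}+3\sqrt{\log(4/\delta)/(2n)} .$$
For the stated $n$, with a sufficiently large constant, the last two terms are at most $0.1\epsilon$ and $0.25\epsilon$. This proves (1). Applying (1) to the selected pair and to the best pair gives $\mathcal E(\hat m,\hat w)\le\epsilon$. $\square$

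## C SAMPLE COMPLEXITY FOR SMOOTH ACTIVATIONS

### C.1 PRELIMINARY

Fix the sample, with $n\ge3$. In this appendix, $\lesssim$ hides a factor $K\log^Cn$ with $K=K(L,R,r,\beta)$. For nonempty $I\subseteq[n]$, let $\|f\|_I^2=|I|^{-1}\sum_{i\in I}f_i^2$.

Let $\mathcal U\subseteq[-S^2,S^2]^n$ and $A\ge1$. Call $\mathcal U$ *$A$-simple* if its $\ell_\infty$ covering numbers satisfy $\log\mathcal N_\infty(\mathcal U,\alpha)\le A/\alpha^2$ for all $\alpha>0$. Say that $\mathcal U$ *$\alpha$-shatters* $I$ if there are thresholds $t_i$ such that every $\chi\in\{\pm1\}^I$ admits $f\in\mathcal U$ with $\chi_i(f_i-t_i)\ge\alpha$ on $I$.

We use three further facts.

**(F3)** There is an absolute $c_0>0$ with the following property. If no set of size greater than $d$ is $c_0\alpha$-shattered and $\alpha\le S^2$, then $\log\mathcal N_\infty(\mathcal U,\alpha)\le C(1+d)\log^2(2nS^2/\alpha)$ (Alon et al., 1997).

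**(F4)** For uniform random signs, Dudley's chaining bound gives
$$\mathbb E\sup_{f\in\mathcal U}\Big|\sum_{i\in I}\chi_if_i\Big|\le C\sqrt{|I|}\Big(1+\int_{1/n}^{S^2}\sqrt{\log2\mathcal N(\mathcal U,\|\cdot\|_I,\alpha)}\,d\alpha\Big).$$

**(F5)** For a standard Gaussian vector $g$, a $C^1$ function $\psi$ and $p\ge2$, we have $\|\psi-\mathbb E\psi\|_{L_p}\le C\sqrt p\,\big\||\nabla\psi|\big\|_{L_p}$ (Pisier, 1986).

For a set $\mathcal H$ of arrays in $\mathbb R^N$ with all $|h_i|\le S$, let $\mathcal U(\mathcal H)$ consist of the vectors $(\langle w,h_i\rangle)_i$ and $(|h_i|^2)_i$, for $h\in\mathcal H$ and $|w|\le1$.

**Lemma 4** (From signs to covers). *Suppose that every $(c_0/n)$-shattered set $I$ has signs $\chi$ with $\sup_{f\in\mathcal U}|\sum_{i\in I}\chi_if_i|\le\sqrt{A|I|}$. Then $\mathcal U$ is $A'$-simple for some $A'\lesssim A$.*

**Lemma 5** (From covers to signs). *If $\mathcal U$ is $A$-simple, every $I$ has signs $\chi$ such that*
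$$\Big|\sum_{i\in I}\chi_i\Psi(f_i,v_i)f_i'\Big|\lesssim\big(\|\Psi\|_\infty+\operatorname{Lip}(\Psi)\|f'\|_I\big)\sqrt{A|I|} \tag{8}$$
*for all Lipschitz $\Psi:[-S^2,S^2]^2\to\mathbb R$, all $f,v\in\mathcal U$ and all $f'\in\mathcal U\cup\{\mathbf 1\}$.*

**Lemma 6** (One Gaussian neuron). *Let $\mathcal U(\mathcal H)$ be $A$-simple, let $\varrho=\varrho_l$ for some $l$, and let $g\sim\mathcal N(0,\mathrm{Id})$. Every $I$ has signs $\chi$ such that*
$$\Big\|\sum_{i\in I}\chi_i\,\varrho(\langle g+u,h_i\rangle)^{1+\nu}\Big\|_{L_p(g)}\lesssim(\sqrt p+|u|)^{1+\nu}\sqrt{A|I|}$$
*for all $h\in\mathcal H$, $u\in\mathbb R^N$, $\nu\in\{0,1\}$ and integers $p\ge2$.*

### C.2 PROOF OF LEMMA 4

Let $1/n\le\alpha\le S^2$, and let $I$ be $c_0\alpha$-shattered. Take $f,f'$ realizing the patterns $\chi$ and $-\chi$. Then
$$2c_0\alpha|I|\le\sum_{i\in I}\chi_i(f_i-f_i')\le2\sqrt{A|I|}.$$
So $|I|\le A/(c_0\alpha)^2$, and (F3) applies. For $\alpha<1/n$, a grid has log-size at most $n\log(3S^2/\alpha)\lesssim\alpha^{-2}$. For $\alpha>S^2$, one ball suffices. $\square$

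### C.3 PROOF OF LEMMA 5

Normalize $\|\Psi\|_\infty=1$. The left side of (8) is at most $|I|\,\|f'\|_I$. So (8) is immediate if $\|f'\|_I\le n^{-1/2}$ or $\operatorname{Lip}(\Psi)\ge n$.

For powers of two $\lambda\in[1,2n]$ and $\kappa\in[n^{-1/2},2S^2]$, consider the vectors $(\Psi(f_i,v_i)f_i')_i$ with $\operatorname{Lip}(\Psi)\le\lambda$ and $\|f'\|_I\le\kappa$. Partition the ingredients into cells of uniform diameter

- $\alpha$ for $f'$;
- $\alpha/(\lambda\kappa)$ for $f$ and for $v$;
- $\alpha/\kappa$ for $\Psi$.

Two products from the same cells are within $4\alpha$ in $\|\cdot\|_I$. The functions $\Psi$ have uniform entropy $O(1+S^4\lambda^2/t^2)$ at scale $t$, by the classical bound for Lipschitz functions on a square. The products therefore have entropy $\lesssim(1+\lambda\kappa)^2A/\alpha^2$.

By (F4), the expected supremum of their signed sums is $\lesssim(1+\lambda\kappa)\sqrt{A|I|}$. Divide each supremum by $1+\lambda\kappa$, and add over the $\lesssim1$ pairs $(\lambda,\kappa)$. Any $\chi$ for which this total is at most its mean satisfies (8). $\square$

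### C.4 PROOF OF LEMMA 6

Write $\Gamma=\sqrt{A|I|}$ and $\mathcal U=\mathcal U(\mathcal H)$.

**Step 1: Residual variances.** Let $\mathcal V$ consist of the vectors $q^{-1/2}(|h_i-\Pi h_i|^2)_i$. Here $h\in\mathcal H$, $q\in[2n]$, and $\Pi$ is an orthogonal projection of rank at most $q$. We have
$$|h_i-\Pi h_i|^2=|h_i|^2-\mathbb E\langle\Pi g,h_i\rangle^2 .$$
For any $I$, take the signs that Lemma 5 gives for $\mathcal U$. Put $t=|\Pi g|$ and $\tau=\max_i|\langle\Pi g,h_i\rangle|$. For $t>0$, apply (8) with $f=\langle\Pi g/t,h\rangle$, $f'=\mathbf 1$ and $\Psi(x,y)=\mathrm{clip}_\tau(tx)^2$. This gives
$$\Big|\sum_{i\in I}\chi_i\langle\Pi g,h_i\rangle^2\Big|\lesssim(\tau^2+\tau t)\Gamma .$$
Now $\mathbb E\tau^2\lesssim1$ and $\mathbb Et^2\le q$. Also, (8) with $\Psi=1$ bounds the signed sums over $\mathcal U$. Hence all signed sums over $\mathcal U\cup\mathcal V$ are $\lesssim\Gamma$. By Lemma 4, $\mathcal U\cup\mathcal V$ is $A'$-simple with $A'\lesssim A$.

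From now on, fix $I$ and let $\chi$ be the signs that Lemma 5 gives for $\mathcal U\cup\mathcal V$.

**Step 2: Revealing principal directions in order.** Fix $h,u,\nu,p$. Let $F=\varrho^{1+\nu}$ and $F(z;v)=\mathbb EF(z+\sqrt v\,\xi)$, where $\xi\sim\mathcal N(0,1)$. For $0\le v\le S^2$,
$$|F(z;v)|\lesssim(1+|z|)^{1+\nu},\qquad|\partial_z^jF(z;v)|\lesssim(1+|z|)^\nu\quad(j=1,2,3),\qquad\partial_vF=\tfrac12\partial_z^2F. \tag{9}$$
Extend $F(z;v)$ to all real $v$ by projecting $v$ onto $[0,S^2]$.

Let $\psi(g)=\sum_{i\in I}\chi_iF(\langle g+u,h_i\rangle)$. Let $\Pi_q$ project onto the top $\min(q,N)$ principal directions of $(h_i)_{i\in I}$, chosen to be nested. Then
$$\psi_q:=\mathbb E[\psi\mid\Pi_qg]=\sum_{i\in I}\chi_iF\big(\langle\Pi_qg+u,h_i\rangle;\ |h_i-\Pi_qh_i|^2\big),$$
and $\psi_q=\psi$ for $q\ge n$. Start from $q_0=\min(p,n)$, and double $q$ until it is at least $n$.

For the first term, put $t=|\Pi_{q_0}g+u|+\sqrt{q_0}$. Apply (8) with $f=\langle(\Pi_{q_0}g+u)/t,h\rangle$, $f'=\mathbf 1$ and $\Psi(x,y)=F(tx;\sqrt{q_0}\,y)$. By (9), $|\psi_{q_0}|\lesssim t^{1+\nu}\Gamma$. Therefore
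$$\|\psi_{q_0}\|_{L_p}\lesssim(\sqrt p+|u|)^{1+\nu}\Gamma .$$

**Step 3: The increments.** Let $p\le q<n$. Given $\Pi_qg$, the variable $\psi_{2q}$ is a function of $(\Pi_{2q}-\Pi_q)g$ with mean $\psi_q$. Its derivative along a unit vector $w$ in this block is
$$\sum_{i\in I}\chi_i\,\partial_zF\big(z_i;\ |h_i-\Pi_{2q}h_i|^2\big)\,\langle w,h_i\rangle,\qquad z_i=\langle\Pi_{2q}g+u,h_i\rangle .$$
Since $w$ is orthogonal to the top $q$ directions, $f'=\langle w,h\rangle$ satisfies $\|f'\|_I\le S/\sqrt q$.

Put $t=|\Pi_{2q}g+u|+\sqrt q$ and $\tau=1+\max_i|z_i|$, and take
$$\Psi(x,y)=\partial_zF\big(\mathrm{clip}_\tau(tx);\sqrt{2q}\,y\big).$$
By (9), $\|\Psi\|_\infty\lesssim\tau^\nu$ and $\operatorname{Lip}(\Psi)\lesssim\tau^\nu t$. Inequality (8) holds for all $w$ at once, so the gradient in this block has norm $\lesssim\tau^\nu(t/\sqrt q)\Gamma$.

Gaussian moment bounds give $\|\tau\|_{L_{2p}}\lesssim\sqrt p+|u|$ and $\|t\|_{L_{2p}}\lesssim\sqrt q+|u|$. Apply (F5) conditionally, followed by the Cauchy–Schwarz inequality:
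$$\|\psi_{2q}-\psi_q\|_{L_p}\lesssim\sqrt p\,\big(1+|u|/\sqrt q\big)(\sqrt p+|u|)^\nu\Gamma\le(\sqrt p+|u|)^{1+\nu}\Gamma .$$
Summing the $O(\log n)$ increments completes the proof. $\square$

### C.5 MAIN PROOF OF THEOREM 2

Take $\mathcal M_0$ from Lemma 1 with $\gamma=1/n$, so that $\log|\mathcal M_0|\lesssim N$. Let $\mathcal H_l$ be its set of feature arrays at layer $l$, and let $\mathcal U_l=\mathcal U(\mathcal H_l)$. We show inductively that $\mathcal U_l$ is $A_l$-simple, for deterministic numbers with $A_0\lesssim1$ and $A_{l+1}\lesssim A_l$.

For $l=0$, random signs satisfy
$$\mathbb E\Big(\Big|\sum_{i\in I}\chi_ix_i\Big|+\Big|\sum_{i\in I}\chi_i|x_i|^2\Big|\Big)\le2\sqrt{|I|},$$
so Lemma 4 applies.

For the inductive step, condition on $G_1,\dots,G_l$. Assume that their operator norms are at most $3$ and that $\mathcal U_l$ is $A_l$-simple.

On $\Omega$, combining $\mathcal M_0$ with a net of heads gives $\log\mathcal N_\infty(\mathcal U_{l+1},c_0/(2n))\lesssim N$. A $(c_0/n)$-shattered set $I$ requires at least $2^{|I|}$ balls in this cover. So we need only consider $|I|\le n_*$, for a deterministic $n_*\lesssim N$. The logarithm of the number of such sets is $\lesssim N$. For each of them, fix the signs from Lemma 6 for $\mathcal H_l$. These signs do not depend on $G_{l+1}$.

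Fix $I$, $m\in\mathcal M_0$ and $\nu\in\{0,1\}$. Let $g_j$ and $u_j$ be the rows of $\sqrt NG_{l+1}$ and $\sqrt N\Delta_{l+1}$, so that $\sum_j|u_j|^2\le NR^2$. Let $\psi_{j,\nu}$ be the sum in Lemma 6 at $(g_j,u_j)$, with $\varrho=\varrho_{l+1}$. For a deterministic $\Gamma'\lesssim\sqrt{A_l|I|}$, Markov's inequality shows that
$$X_j=(|\psi_{j,\nu}|/\Gamma')^{2/(1+\nu)}\quad\text{satisfies}\quad\mathbb P(X_j>2p+2|u_j|^2)\le e^{-p}\qquad(p=2,3,\dots).$$
Hence $\mathbb E\exp((X_j-2|u_j|^2)/4)\le C$. The rows are independent, so for every $t>0$,
$$\mathbb P\Big(\sum_jX_j>2NR^2+CN+4t\Big)\le e^{-t}.$$
Choose $t\lesssim N$ large enough that the union bound over $(I,m,\nu)$ is at most $e^{-N}$. Outside this event, every $h'\in\mathcal H_{l+1}$ satisfies
$$\Big|\sum_{i\in I}\chi_ih_i'\Big|^2\le\frac1N\sum_j\psi_{j,0}^2\lesssim A_l|I|,\qquad\Big|\sum_{i\in I}\chi_i|h_i'|^2\Big|\le\frac1N\sum_j|\psi_{j,1}|\lesssim\sqrt{A_l|I|}.$$
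Lemma 4 completes the inductive step.

With probability at least $1-2Le^{-N/2}$, the event $\Omega$ holds and $\mathcal U_L$ is $A_L$-simple with $A_L\le K\log^{CL}n$. Covers of the outputs give covers of the losses. Lemma 1 and (F4) thus yield $\hat{\mathfrak R}\lesssim\sqrt{A_L/n}$. For the stated $n$, (F2) gives (1). $\square$

## D PROOF OF THEOREM 3

Let the input be uniform on the basis vectors $e_1,\dots,e_N$, with fixed labels $y_1,\dots,y_N$. Draw these labels as independent uniform signs. Labels of unseen inputs are independent of the learner's output, so its expected risk is at least $(1-n/N)/2$.

For every $i$ with $y_i=-1$, delete neuron $i$ of the first layer in case (a), or column $i$ of $G_1$ in case (b). Use the head $w=N^{-1/2}\mathbf 1$. The output is then zero on all negative examples.

On a positive example, the output has the law of $|h_1(e_i)|\,N^{-1}\sum_j(\xi_j)_+$, where the $\xi_j$ are independent standard normal variables. It converges in probability to $1/\sqrt{2\pi}$ in case (a), and to $1/(2\sqrt\pi)$ in case (b). Both limits exceed $0.28$.

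For large $N$, this candidate has expected risk at most $(1-0.14)/2$. The expected excess risk of the learner is therefore at least $(0.14-1/30)/2>1/20$. Some fixed labeling attains at least this average. $\square$

## REFERENCES

- Alon, Ben-David, Cesa-Bianchi, Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- Anonymous. Sample-efficient pruning model selection via Lasso. Manuscript.
- Barron, Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
- Bartlett, Foster, Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford University Press, 2013.
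- Daniely, Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
- El Cheairi, Gamarnik, Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- Frieze, Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Golowich, Rakhlin, Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Lei, Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
- Magen, Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- Malach, Yehudai, Shalev-Shwartz, Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.
- Mohri, Rostamizadeh, Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
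- Nagarajan, Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672, 2019.
- Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- Yang, Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
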